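# Limits on Communication and Closed Forms in the Intermediate Regime of Utility-Optimized Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distribution estimation under utility-optimized local differential privacy (ULDP) on $w$ symbols, of which $v\ge3$ are sensitive. All clients use the same mechanism, without shared randomness. Yoon, Park, Nam and Lee expressed the optimal asymptotic mean squared error as a saddle value. They evaluated it outside an intermediate interval of privacy levels, and showed that $w$ outputs attain it at low privacy. We prove that neither the closed form nor this communication cost extends into the interval. Throughout the interval, the optimal mechanism is unique up to splitting and relabeling outputs, and it needs exactly $w+\binom v2$ outputs. It mixes blocks of sizes one and two, as those authors conjectured. The optimal error is not expressible by radicals already for $(w,v,e^\epsilon)=(5,3,2)$. We also determine the least error attainable in the interval with $w+m$ outputs, for every $m$, up to $o(ve^{-2\epsilon})$ as $v$ and $e^\epsilon-v/\sqrt2$ tend to infinity. It is attained by adding a balanced partition or a matching of the sensitive symbols to utility-optimized randomized response.

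## I. Introduction

Local differential privacy (LDP) lets a server learn about a population from reports that each client has randomized. It protects all values equally, although often only some of them need protection. Utility-optimized LDP (ULDP), introduced by Murakami and Kawamoto [2], permits a report to disclose a non-sensitive value and requires the LDP guarantee of all other reports.

For discrete distribution estimation, Yoon, Park, Nam and Lee [1] found the optimal privacy–utility trade-off (PUT) under ULDP as the value of a saddle-point problem. They attained it with utility-optimized block design (uBD) schemes, which mix designs of different block sizes.

For $v\ge3$ sensitive symbols out of $w$, they solved the saddle-point problem when $\epsilon\le\epsilon_L$ or $\epsilon\ge\epsilon_H$, where
$$
e^{\epsilon_L}=\sqrt{\tfrac{(v-1)(v-2)}2},\qquad e^{\epsilon_H}=w-v+\sqrt{\tfrac{(w-1)(w-2)}2}.
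$$
In both ranges one block size suffices. For $\epsilon\ge\epsilon_H$, utility-optimized randomized response (uRR) is optimal. It has $w$ outputs, the fewest that allow consistent estimation. For $\epsilon\le\epsilon_L$, $w$ outputs suffice whenever a suitable symmetric design exists [1, Remark 7].

The **intermediate regime** $\epsilon_L<\epsilon<\epsilon_H$ was left open. From numerical evidence, the authors of [1] conjectured that no single design is optimal there, but that a mixture of block sizes one and two is. They also asked for a closed-form solution. This paper determines how much of the simplicity of the outer regimes survives in the intermediate one.

### A. Our Contribution

All results concern $v\ge3$, the intermediate regime, and the model of [1], which has no shared randomness.

First, we prove that the optimal mechanism is essentially **unique among all ULDP mechanisms**. It outputs every singleton and every pair of sensitive symbols with positive probability. This proves the conjecture and shows that exact optimality costs exactly $w+\binom v2$ outputs.

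Second, we find the **trade-off between error and number of outputs** when $v$ and $e^\epsilon-v/\sqrt2$ are large. The converse shows that a good mechanism must spend almost $w$ outputs imitating uRR, and then builds a hard distribution from the remaining outputs. For achievability, we introduce *partition schemes*, whose additional blocks are disjoint.

Third, we show that **no closed form by radicals exists** for the optimal PUT. We reduce its computation to maximizing a concave function of one variable, and prove that the maximum can have a non-solvable Galois group.

### B. Paper Outline

Section II states the problem, and Section III reviews earlier work and the tools we use. Section IV gives the main results. Sections V and VI contain the converse and achievability arguments, and Section VII concludes. The appendices contain supporting calculations and the Galois-theoretic proof.

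### C. Notations and Terminologies

We write $\Delta_w$ for the probability simplex on $[w]=\{1,\dots,w\}$ and $\Delta_w^\circ$ for its relative interior. The vectors $e_x$, $\mathbf 1_B$ and $\mathbf 1$ are the indicators of $x$, of $B$ and of the whole index set. The entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean norm. For a nonnegative vector $a$, $|a|$ is the sum of its entries. We put $t_+=\max(t,0)$.

## II. Problem Formulation

The sensitive symbols are $S=[v]$ and the non-sensitive symbols are $N=[w]\setminus S$, with $w>v$. We abbreviate
$$
u=w-v,\qquad E=e^\epsilon,\qquad \theta=E-1,\qquad \zeta=\theta+v,\qquad \Lambda=\theta-u,
$$
and set $E_L=e^{\epsilon_L}$ and $E_H=e^{\epsilon_H}$. The condition $E<E_H$ implies
$$
\Lambda<w/\sqrt2. \tag{1}
$$

A mechanism $Q$ with finitely many outputs is described by its nonzero **columns** $q_y=(Q(y|x))_{x\in[w]}$, which sum to $\mathbf 1$.

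**Definition 1** ([2]). A mechanism is $(v,\epsilon)$-ULDP if each column is either *protected*, meaning $\max_xQ(y|x)\le E\min_xQ(y|x)$, or *invertible*, meaning a multiple of $e_x$ for some $x\in N$.

Each of $n$ clients draws an independent sample from $P\in\Delta_w$ and passes it through $Q$. The server applies an estimator $\hat P_n$ to the reports. The **asymptotic error** of the scheme is
$$
R(Q,\hat P)=\limsup_{n\to\infty}\ n\sup_{P\in\Delta_w}\mathbb E\|\hat P_n-P\|^2 .
$$
Estimators may be biased or nonlinear.

Let $M^*$ be the infimum of $R$ over all ULDP schemes. By [1, Theorem 3 and Corollary 12], this is the optimal PUT of [1]. For an integer $m\ge0$, let $M^{[m]}$ be the infimum over ULDP schemes with at most $w+m$ outputs, that is, with communication cost at most $\log_2(w+m)$ bits.

Two mechanisms are **equivalent** if they agree after proportional columns are merged and outputs are relabeled.

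## III. Preliminaries and Related Works

### A. Exact Optimality and Communication

Under LDP, Ye and Barg [3] established the optimal constant, and Park, Nam and Lee [4] attained it with fewer outputs by using block designs. Chai and Nayak [5] and Gentle [6] derived necessary structure for optimal LDP mechanisms from equality conditions on the information matrix. Our uniqueness proof follows that strategy. Exact results under LDP are also known with shared randomness [7] and with one-bit reports [8].

The view of columns as points of a cone is developed in [9], [10]. For ULDP we use the following consequence of [1, Theorem 8]: every column of a ULDP mechanism is a nonnegative combination of the **generators**
$$
s^B=\mathbf 1+\theta\mathbf 1_B\quad(\emptyset\ne B\subseteq S),\qquad e_x\quad(x\in N).
$$
The columns of a uBD mechanism are multiples of generators, and its sets $B$ of each size form a block design.

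### B. Asymptotic Cramér–Rao Lower Bound

For $P\in\Delta_w^\circ$, let
$$
K=\sum_y \frac{q_yq_y^\top}{\langle P,q_y\rangle}.
$$
Then $KP=\mathbf 1$. The Fisher information $J=J_{P,Q}$ is the compression of $K$ to $\mathcal H=\mathbf 1^\perp$. We set $\operatorname{tr}J^{-1}=\infty$ if $J$ is singular. The asymptotic Cramér–Rao bound ([11, Theorem 29.4]; see [1, Section III-B]) states that
$$
R(Q,\hat P)\ge V(Q):=\sup_{P\in\Delta_w^\circ}\operatorname{tr}J_{P,Q}^{-1}. \tag{2}
$$
We use it in a dual form that is standard in optimal design [12].

**Lemma 1.** If $L$ is symmetric and $L\mathbf 1=0$, then
$$
\operatorname{tr}J^{-1}\ge2\operatorname{tr}L-\sum_y\frac{\|Lq_y\|^2}{\langle P,q_y\rangle},
$$
with equality if and only if $J^{-1}=L$ on $\mathcal H$.

*Proof.* The sum equals $\operatorname{tr}(LJL)$. For nonsingular $J$, the difference between the two sides is the squared Frobenius norm of $J^{-1/2}-J^{1/2}L$. ∎

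As in [1], we split $\mathcal H$ into the zero-sum vectors supported on $S$, those supported on $N$, and the line through $u\mathbf 1_S-v\mathbf 1_N$. The orthogonal projections onto these spaces are $\Pi_1,\Pi_2,\Pi_3$, with ranks $v-1,u-1,1$. For $B\subseteq S$ of size $k$ and $x\in N$,
$$
\|\Pi_1\mathbf 1_B\|^2=\tfrac{k(v-k)}v,\quad \|\Pi_3\mathbf 1_B\|^2=\tfrac{k^2u}{vw},\quad \|\Pi_2e_x\|^2=\tfrac{u-1}u,\quad \|\Pi_3e_x\|^2=\tfrac v{uw}, \tag{3}
$$
and $\Pi_2\mathbf 1_B=\Pi_1e_x=0$.

### C. Utility-Optimized Randomized Response

The uRR mechanism [2] has columns $s^{\{x\}}/\zeta$ for $x\in S$ and $\theta e_x/\zeta$ for $x\in N$. Given $P$, write
$$
a=\theta P|_S,\qquad d=\theta P+\mathbf 1_S .
$$
The output of uRR has law $d/\zeta$. Its unbiased estimator $(\zeta e_Y-\mathbf 1_S)/\theta$ therefore has error $(\zeta^2-\|d\|^2)/\theta^2$.

For fixed $a$, this error is largest when $P$ is uniform on $N$. Expanding gives
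$$
\zeta^2-\|d\|^2\le C_0-F(a),\qquad C_0=\zeta^2-v-2\theta+u,\qquad F(a)=\|a\|^2+\frac{(|a|-\Lambda)^2}u, \tag{4}
$$
with equality in that case.

## IV. Main Results

Throughout, $v\ge3$ and $\epsilon_L<\epsilon<\epsilon_H$. For $E_L\le z\le(E^2+E_L^2)/(2E)$, define
$$
\Phi(z)=(v-1)\sqrt{\frac{4z+3v-4}{2v}}+\sqrt{\frac{u-1}u\,(E^2+E_L^2-2Ez)}+\sqrt{\frac w{uv}\,(z^2-E_L^2)} .
$$
This function is strictly concave. Let $z^*$ be its maximizer.

**Theorem 2.** We have $M^*=\Phi(z^*)^2/\theta^2$. This value is attained with the uBD mechanism $Q^*$ in (15), whose columns are positive multiples of all $s^B$ with $|B|\in\{1,2\}$ and of all $e_x$ with $x\in N$. Every ULDP mechanism that attains $M^*$ with some estimator is equivalent to $Q^*$.

In particular, the conjecture of [1, Section VII] holds for all $v\ge3$. The theorem also fixes the communication cost.

**Corollary 3.** $M^{[m]}=M^*$ if and only if $m\ge\binom v2$.

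When $v$ is proportional to $w$, the number of bits thus nearly doubles as $\epsilon$ falls below $\epsilon_H$. For $(w,v)=(277,253)$, one of the settings tested in [1], the required number of outputs jumps from $277$ to $32{,}155$.

We next describe what fewer outputs can achieve. Let $\varphi$ be the piecewise linear function that agrees with the square root at the nonnegative integers. For $0\le\mu\le v/2$, put $T(\mu)=\mu\varphi(v/\mu)$, with $T(0)=0$. For an integer $m\ge1$, $T(m)=\sum_j\sqrt{k_j}$, where the $k_j$ are the part sizes in a balanced partition of $S$ into $m$ parts. Define
$$
G(\mu)=\mu+\max\left\{\frac{(T(\mu)-\Lambda)_+^2}{u},\ \frac{(\Lambda-\sqrt2\,\mu)_+^2}{w-2\mu}\right\}. \tag{5}
$$
Over $a\ge0$, the function $F$ is minimized at $(\Lambda_+/w)\mathbf 1$, with value $G(0)$. Hence the asymptotic error of uRR satisfies
$$
\theta^2R_{\rm uRR}=C_0-G(0)\le\zeta^2-v, \tag{6}
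$$
where the inequality holds because $\|d\|^2\ge v$.

**Theorem 4.** Suppose also that $v\ge16$ and $\theta\ge v/\sqrt2+g$ for some $g\in[1,v/4]$. Then for every integer $m\ge0$,
$$
\Big|\,\theta^2M^{[m]}-C_0+G\big(\min\{m,v/2\}\big)\Big|\le36\,v\,g^{-1/3}.
$$

The right side is $o(v)$ as $g\to\infty$, uniformly in the other parameters. For comparison, $G(v/2)-G(0)\ge v/2$ whenever $\theta\le u$. The first entry of the maximum in (5) comes from a balanced partition, and the second from a matching.

The trade-off is especially simple when most symbols are non-sensitive.

**Corollary 5.** Let $v$, $E-v/\sqrt2$ and $u/E$ tend to infinity. If $m/v\to1/k$ for an integer $k\ge2$, then
$$
\frac{R_{\rm uRR}-M^{[m]}}{R_{\rm uRR}-M^*}\longrightarrow\frac{1/k+2/\sqrt k}{1/2+\sqrt2}.
$$
If $m=o(v)$, the ratio tends to $0$.

*Proof.* Here $G(\mu)-G(0)=\mu+2T(\mu)+o(v)$. Apply (6), Theorem 4 and Corollary 3. ∎

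In this limit, $o(v)$ additional outputs recover a vanishing fraction of the advantage of uBD over uRR, and $v/2$ recover almost all of it. Recovering all of it takes $\binom v2$. The advantage itself is of order $v/\theta^2$, so these statements concern a lower-order term of $M^*$ on large alphabets.

Finally, the maximization in Theorem 2 cannot in general be carried out by radicals.

**Theorem 6.** For $(w,v,e^\epsilon)=(5,3,2)$, the number $M^*\approx12.222$ is algebraic of degree $8$, and its minimal polynomial has a non-solvable Galois group. Hence no formula built from $w,v,e^\epsilon$ and rational constants by arithmetic operations and radicals gives $M^*$ throughout the intermediate regime.

The closed forms for $M^*$ in the outer regimes [1, Theorem 4] are all of this type. Theorem 6 is proved in Appendix C. The use of Galois theory to rule out closed forms in optimization goes back at least to Bajaj [13].

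## V. Converse

### A. A Bound for All ULDP Mechanisms

For $z$ in the domain of $\Phi$, set
$$
p=\frac{z-1}v,\qquad c=E-z=\theta-vp>0,\qquad D=E^2+E_L^2-2Ez .
$$
Define $\ell_1,\ell_2,\ell_3\ge0$ by
$$
\ell_1^2=2p+\tfrac32,\qquad \ell_2^2=\frac D{u(u-1)},\qquad \ell_3^2=\frac{w(z^2-E_L^2)}{uv}.
$$
Terms containing $\ell_2$ are omitted if $u=1$. Then $\Phi=(v-1)\ell_1+(u-1)\ell_2+\ell_3$, and expansion gives
$$
\frac u{vw}\ell_3^2=p^2-\frac12+\frac{\ell_1^2}v,\qquad D+\frac{uv}w\ell_3^2=c^2. \tag{7}
$$

If $u\ge2$, then $\Phi'$ tends to $+\infty$ at the left endpoint and to $-\infty$ at the right endpoint, so $z^*$ is interior. If $u=1$, then $\Phi$ is increasing, so $z^*$ is the right endpoint, where $D=0$.

Now take $z=z^*$. Let $P^*\in\Delta_w^\circ$ equal $p/\theta$ on $S$ and $c/(u\theta)$ on $N$, and put
$$
L_0=\theta^{-1}\textstyle\sum_i\ell_i\Pi_i,\qquad L^*=(\operatorname{tr}L_0)L_0 .
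$$
The kernel of $L_0$ is $\mathbb R\mathbf 1$, and $\operatorname{tr}L_0=\Phi(z^*)/\theta$.

For $|B|=k$, (3) and (7) give $\|L_0s^B\|^2=k\ell_1^2+k^2(p^2-\frac12)$, while $\langle P^*,s^B\rangle=1+pk$. For $x\in N$, they give $\theta^2\|L_0e_x\|^2=c^2/u^2$. Therefore
$$
\langle P^*,s^B\rangle^2-\|L_0s^B\|^2=\frac{(k-1)(k-2)}2\ge0,\qquad \|L_0e_x\|=\langle P^*,e_x\rangle. \tag{8}
$$

By the triangle inequality, every ULDP column $q$ satisfies $\|L_0q\|\le\langle P^*,q\rangle$. Since $\sum_y\langle P^*,q_y\rangle=1$, Lemma 1 with $L=L^*$ gives
$$
\operatorname{tr}J_{P^*,Q}^{-1}\ge(\operatorname{tr}L_0)^2\Big(2-\sum_y\frac{\|L_0q_y\|^2}{\langle P^*,q_y\rangle}\Big)\ge\frac{\Phi(z^*)^2}{\theta^2}. \tag{9}
$$
Together with (2), this is the lower bound in Theorem 2.

### B. Comparison with uRR

When outputs are limited, we choose the hard distribution after seeing the mechanism. We therefore need a bound that holds at non-symmetric distributions.

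Write each protected column as $q_y=\gamma_y(\mathbf 1+\theta\bar\xi_y)$, where $\gamma_y=\min_xQ(y|x)>0$ and $\bar\xi_y\in[0,1]^w$. Let $\xi_y$ be the restriction of $\bar\xi_y$ to $S$. For $a\in\mathbb R_{\ge0}^S$ and $\xi\in[0,1]^S$, define
$$
\psi(a,\xi)=1+\langle a,\xi\rangle-\|(\mathbf 1+a)\circ\xi\|,\qquad r(\xi)=|\xi|-\max_x\xi_x .
$$
Roughly, $\psi\ge0$ means that the column does not help to beat uRR at the given distribution. The following properties are proved in Appendix A.

**Lemma 7.** The function $\psi$ is concave and nondecreasing in $a$. Moreover:

1. $\psi(a,\xi)\ge1-|\xi|$.
2. $\psi(\xi/\|\xi\|,\xi)\ge0$ if $\xi\ne0$.
3. $\psi((1/\sqrt2+\delta)\mathbf 1,\xi)\ge\delta\, r(\xi)/2$ for $\delta\ge0$.
4. $\psi(\eta\mathbf 1,\xi)\ge0$ if $r(\xi)\le\eta$.

**Proposition 8.** Let $Q$ be ULDP for any sensitive set $S$, possibly all of $[w]$, and any $\epsilon>0$ with $\zeta\ge8$. Suppose that $P\in\Delta_w$ satisfies $d_x\le2$ for all $x$, and that $\psi(a,\xi_y)\ge0$ for all protected $y$. Then
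$$
\theta^2V(Q)\ge\zeta^2-\|d\|^2+\frac{\zeta^2}2\sum_{y\ \rm protected}\gamma_y\,\psi(a,\xi_y).
$$

*Proof.* We apply Lemma 1 to the covariance matrix of the uRR estimator,
$$
L=\theta^{-2}\big(\zeta\operatorname{diag}(d)-dd^\top\big).
$$
Define the linear maps
$$
\sigma(q)=\langle P,q\rangle,\qquad \omega(q)=\theta^{-1}d\circ\big(q-\zeta^{-1}\langle\mathbf 1_S,q\rangle\mathbf 1\big).
$$
Then $\theta Lq=\zeta\omega(q)-\sigma(q)d$. Also $\sum_y\sigma(q_y)=1$ and $\sum_y\omega(q_y)=d/\zeta$. For every interior $P$, Lemma 1 thus gives
$$
\theta^2V(Q)\ge\zeta^2-\|d\|^2+\zeta^2\sum_y\Big(\sigma(q_y)-\frac{\|\omega(q_y)\|^2}{\sigma(q_y)}\Big). \tag{10}
$$
Invertible columns contribute zero, since $\omega(e_x)=P_xe_x$ for $x\in N$. The other terms are continuous on $\Delta_w$. So (10), summed over protected outputs only, holds for all $P\in\Delta_w$.

Consider $q=\mathbf 1+\theta\bar\xi$, and put $k=|\xi|$ and $h=(k-1)/\zeta$. Then $\omega(q)=d\circ(\bar\xi-h\mathbf 1)$. Bounding the coordinates in $N$ by the triangle inequality gives
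$$
\sigma(q)-\|d\circ\bar\xi\|\ge\psi(a,\xi).
$$
We also have $\|d\|^2\le2|d|=2\zeta$, and $d_x\ge1$ on $S$.

- If $k\ge1$, then $\|\omega\|^2\le\|d\circ\bar\xi\|^2-2hk+2h^2\zeta\le\|d\circ\bar\xi\|^2$.
- If $k<1$, then $\|\omega\|\le\|d\circ\bar\xi\|+(1-k)\sqrt{2/\zeta}\le\|d\circ\bar\xi\|+\psi/2$, by Lemma 7(1).

In both cases $\sigma-\|\omega\|\ge\psi/2\ge0$. Hence $\sigma-\|\omega\|^2/\sigma\ge\psi/2$. Multiplying by $\gamma_y$ and substituting in (10) finishes the proof. ∎

### C. Mechanisms with at Most $w+m$ Outputs

We now prove the lower bound in Theorem 4. Appendix A shows that
$$
G(\mu')-G(\mu)\le3\sqrt{v(\mu'-\mu)}\qquad(0\le\mu\le\mu'\le v/2). \tag{11}
$$
Let $Q$ have at most $w+m$ outputs. Since uRR is a competitor, we may assume $V(Q)\le R_{\rm uRR}$.

When we apply Proposition 8 to a vector $a\in[0,1]^S$, we take $P$ uniform on $N$, so that equality holds in (4). The coordinates of $d$ on $N$ are then $1+(\Lambda-|a|)/u$. They lie in $[0,2]$ provided that
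$$
\Lambda-u\le|a|\le\theta. \tag{12}
$$
By (1), this holds whenever $v/\sqrt2\le|a|\le\theta$. In particular, $a=\mathbf 1/\sqrt2$ and Lemma 7(3) give, for every ULDP mechanism,
$$
\theta^2V(Q)\ge C_0-F(\mathbf 1/\sqrt2)=C_0-G(v/2). \tag{13}
$$

*Step 1: every non-sensitive symbol has an invertible output.* If $x\in N$ has none, then $Q$ is also ULDP for the sensitive set $S'=S\cup\{x\}$. Our assumptions give
$$
(v+1)/\sqrt2\le\theta\le(v+1)+2(u-1).
$$
So there is a distribution $P$ with $\theta P$ between $1/\sqrt2$ and $1$ on $S'$, and at most $2$ elsewhere. Proposition 8 and Lemma 7, applied to $S'$, yield
$$
\theta^2V(Q)\ge(\zeta+1)^2-2(\zeta+1)=\zeta^2-1 .
$$
This contradicts (6). Thus $Q$ has at most $v+m$ protected outputs.

*Step 2: almost $v$ protected outputs are nearly singletons.* Put $\delta=g/v$ and $a=(1/\sqrt2+\delta)\mathbf 1$. The partial derivatives of $F$ are at most $4$ where all coordinates are at most $1$ and their sum is at most $\theta$. With (11), this gives
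$$
F(a)\le G(v/2)+4g\le G(0)+4v .
$$
Proposition 8 and (6) now give $\sum_y\gamma_y\psi(a,\xi_y)\le8v/\zeta^2\le8/\zeta$. Here and below, sums run over protected outputs. By Lemma 7,
$$
\sum_y\gamma_y(1-|\xi_y|)\le\frac8\zeta,\qquad \sum_y\gamma_y\,r(\xi_y)\le\frac{16}{\delta\zeta}. \tag{14}
$$

Each sensitive row of $Q$ sums to one. Hence $s=\sum_y\gamma_y\xi_{y,x}$ is the same for all $x\in S$, and
$$
1=\sum_y\gamma_y+\theta s\le vs+8/\zeta+\theta s .
$$
Since $\zeta\ge16$, we obtain $s\ge1/(2\zeta)$.

Let $\eta=g^{-1/3}/2$, and call a protected output *wide* if $r(\xi_y)>\eta$. For every protected output that is not wide, mark one symbol at which $\xi_y$ is largest. Let $U\subseteq S$ be the set of unmarked symbols.

The sum of $\xi_y$ over $U$ is at most $r(\xi_y)$ if $y$ is not wide. If $y$ is wide, it is at most $1+r(\xi_y)\le2r(\xi_y)/\eta$. So (14) gives $|U|s\le32/(\delta\eta\zeta)$, and hence
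$$
|U|\le128\,v\,g^{-2/3}.
$$
At least $v-|U|$ protected outputs are not wide. By Step 1, there are at most $m'=m+|U|$ wide outputs.

*Step 3: a hard distribution for the wide outputs.* If $m'\ge v/2$, the desired bound follows from (11) and (13). Assume $m'<v/2$, and define
$$
a^0_x=\max_{y\ \rm wide}\ \xi_{y,x}/\|\xi_y\|,
$$
with $a^0=0$ if there is no wide output. Then $\|a^0\|^2\le m'$.

Assign each symbol to an output that attains this maximum. If an output receives $k$ symbols, they contribute at most $\sqrt k$ to $|a^0|$, by Cauchy–Schwarz. Concavity of $\varphi$ therefore gives
$$
|a^0|\le T(m')\le v/\sqrt2 .
$$

For $0\le\beta\le1/\sqrt2$, let
$$
a(\beta)=\beta\mathbf 1+(1-\sqrt2\beta)a^0\in[0,1]^S .
$$
This is a convex combination of $\mathbf 1/\sqrt2$ and $a^0$. So $\psi(a(\beta),\xi_y)\ge0$ for wide $y$, by Lemma 7(2) and 7(3). If $\beta\ge\eta$, the same holds for the other protected outputs, by Lemma 7(4). Along this segment, $|a(\beta)|$ is nondecreasing and at most $v/\sqrt2$, and $\frac{d}{d\beta}F(a(\beta))\le4v$.

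We choose $\beta_0$ with $F(a(\beta_0))\le G(m')$ as follows.

- If $|a^0|\ge\Lambda$, take $\beta_0=0$. Then $F(a^0)\le m'+(T(m')-\Lambda)_+^2/u\le G(m')$.
- Otherwise, by (1) and continuity, some $\beta_0\in(0,1/\sqrt2)$ satisfies $\Lambda-|a(\beta_0)|=u\beta_0$. Expanding $F$ gives
$$
\begin{aligned}
F(a(\beta_0))&=2\beta_0\Lambda-w\beta_0^2+(1-\sqrt2\beta_0)^2\|a^0\|^2\\
&\le m'+2\beta_0(\Lambda-\sqrt2m')-(w-2m')\beta_0^2\ \le\ G(m').
\end{aligned}
$$

In both cases, $a(\max\{\beta_0,\eta\})$ satisfies (12). Proposition 8 and (11) give
$$
\theta^2V(Q)\ge C_0-G(m')-4v\eta\ge C_0-G(m)-(3\sqrt{128}+2)\,v\,g^{-1/3}.
$$
As $3\sqrt{128}+2<36$, the lower bound in Theorem 4 follows from (2). ∎

## VI. Achievability: The Optimal Mechanism and Partition Schemes

### A. Construction of the Optimal Scheme

We return to the notation of Section V-A. For $z>E_L$, let $\rho=\rho(z)\in(-v/\theta,v)$ be the unique solution of the linear equation
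$$
\ell_1\,\frac{v-\rho}{v-1}=\ell_3\,\frac{u(v+\theta\rho)}{wc},
$$
and let $\lambda>0$ be the common value. The number $\rho$ acts as an average block size. The next lemma, proved in Appendix B, is where the threshold $\epsilon_H$ enters.

**Lemma 9.** At $z=z^*$ we have $1<\rho<2$. If $u\ge2$, we also have $\ell_2\,u(1+p\rho)/c=\lambda$.

At $z=z^*$, let $Q^*$ have the columns
$$
\kappa(2-\rho)(1+p)\,s^{\{x\}},\qquad \kappa\frac{(\rho-1)(1+2p)}{v-1}\,s^{\{x,x'\}},\qquad \kappa\theta(1+p\rho)\,e_o, \tag{15}
$$
for all singletons and pairs in $S$ and all $o\in N$. Since
$$
(2-\rho)(1+p)+(\rho-1)(1+2p)=1+p\rho,
$$
all rows have the same sum. We choose $\kappa>0$ to make it one. By Lemma 9, all coefficients in (15) are positive.

By symmetry, $J=J_{P^*,Q^*}$ is a linear combination of the $\Pi_i$. Computing the three traces with (3) gives
$$
J=\kappa\theta^2\Big(\frac{v-\rho}{v-1}\Pi_1+\frac{u(1+p\rho)}c\Pi_2+\frac{u(v+\theta\rho)}{wc}\Pi_3\Big).
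$$
Thus $JL_0$ is $\kappa\theta\lambda$ times the identity on $\mathcal H$.

By (8), each column of $Q^*$ satisfies $\|L_0q_y\|=\langle P^*,q_y\rangle$. Hence $1=\operatorname{tr}(L_0JL_0)=\kappa\theta\lambda\operatorname{tr}L_0$, which shows that $J^{-1}=L^*$ on $\mathcal H$.

We average over clients the score-based estimator of [1], [8],
$$
\hat P_1(y)=P^*+L^*q_y/\langle P^*,q_y\rangle .
$$
Its mean under $P$ is $P^*+L^*KP^*+L^*K(P-P^*)=P$. All its values are at distance $\operatorname{tr}L_0$ from $P^*$, so its error is $(\operatorname{tr}L_0)^2-\|P-P^*\|^2$. Together with (9), this proves $M^*=\Phi(z^*)^2/\theta^2$.

### B. Uniqueness and Communication Cost

Suppose that a ULDP mechanism $Q$ satisfies $\operatorname{tr}J_{P^*,Q}^{-1}\le M^*$. By (2), every optimal mechanism does. Both inequalities in (9) are then equalities. So $J_{P^*,Q}=J_{P^*,Q^*}$, and each column satisfies $\|L_0q\|=\langle P^*,q\rangle$.

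Write a column as a positive combination of generators $f$. Equality in the triangle inequality forces all the vectors $L_0f/\langle P^*,f\rangle$ to be the same unit vector. Two of the normalized generators $f/\langle P^*,f\rangle$ then differ by an element of $\mathbb R\mathbf 1$ that is orthogonal to $P^*$, so they coincide.

Each column is therefore a multiple of a single generator, and (8) excludes blocks of size greater than two. After merging, the protected columns are $\gamma_Bs^B$ with $|B|\le2$.

The matrix $K$ is determined by $J$ and the identity $KP^*=\mathbf 1$, so $Q$ and $Q^*$ have the same $K$. Put
$$
\tilde\gamma_B=\frac{\gamma_B}{1+p|B|},\qquad \Gamma=\sum_B\tilde\gamma_B,\qquad \Gamma_x=\sum_{B\ni x}\tilde\gamma_B .
$$
For distinct $x,x'\in S$ and for $o\in N$,
$$
K_{xo}=\Gamma+\theta\Gamma_x,\qquad K_{xx}=\Gamma+(2\theta+\theta^2)\Gamma_x,\qquad K_{xx'}=\Gamma+\theta(\Gamma_x+\Gamma_{x'})+\theta^2\tilde\gamma_{\{x,x'\}} .
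$$
The first two equations determine $\Gamma$ and every $\Gamma_x$. The third determines the pair weights, and the singleton weights follow from the $\Gamma_x$. The row sums determine the invertible columns. Hence $Q$ is equivalent to $Q^*$, which completes the proof of Theorem 2. ∎

*Proof of Corollary 3.* The mechanism $Q^*$ has $w+\binom v2$ pairwise non-proportional columns. This gives the "if" part.

Let $m<\binom v2$. The ULDP matrices with $w+m$ columns, zero columns allowed, form a compact set. On this set $Q\mapsto\operatorname{tr}J_{P^*,Q}^{-1}$ is lower semicontinuous, and it exceeds $M^*$ everywhere by the argument above. Its minimum therefore exceeds $M^*$, and (2) gives $M^{[m]}>M^*$. ∎

### C. Partition Schemes

We now prove the upper bound in Theorem 4.

*Privacy mechanism.* Take disjoint blocks $B_1,\dots,B_m\subseteq S$ of sizes $k_j\ge2$, and numbers $\nu_j\in[0,2]$. Put
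$$
\tau_j=\frac{\nu_j}{\zeta(1-k_j^{-1/2})}\le\frac7\zeta,\qquad Z=\zeta-\sum_j(k_j-1)\tau_j .
$$
The table defines a ULDP mechanism with at most $w+m$ outputs, together with a statistic $W$.

| Output | $Z$ times its column | $W$ |
|---|---|---|
| $B_j$ | $\tau_j\,s^{B_j}$ | $\mathbf 1_{B_j}/\sqrt{k_j}$ |
| $x\in B_j$ | $(1-\tau_j)\,s^{\{x\}}$ | $(e_x-\tau_j\mathbf 1_{B_j}/\sqrt{k_j})/(1-\tau_j)$ |
| $x\in S$ in no block | $s^{\{x\}}$ | $e_x$ |
| $x\in N$ | $\theta e_x$ | $e_x$ |

*Estimator.* Let $A_j=\theta P(B_j)$. The output $B_j$ has probability $\tau_j(1+A_j)/Z$, and an output $x\in B_j$ has probability $(1-\tau_j)d_x/Z$. It follows that
$$
Z\,\mathbb EW=d-b,\qquad b=\sum_j\frac{\tau_j(k_j-1)}{\sqrt{k_j}}\mathbf 1_{B_j}.
$$
So $\hat P_1=(ZW+b-\mathbf 1_S)/\theta$ is unbiased. We average it over clients.

*Estimation error.* In the second row of the table, $\|W\|^2=1+2\nu_j/(\zeta(1-\tau_j)^2)$. In the other rows, $\|W\|=1$. Hence
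$$
\theta^2\,\mathbb E\|\hat P_1-P\|^2=Z^2+2\sum_j\frac{Z\nu_j(k_j+A_j)}{\zeta(1-\tau_j)}-\|d-b\|^2 .
$$
We bound the three terms in turn.

- Since $\zeta(k_j-1)\tau_j=\nu_j(k_j+\sqrt{k_j})$ and $0\le\zeta-Z\le7$, we have $Z^2\le\zeta^2-2\sum_j\nu_j(k_j+\sqrt{k_j})+49$.
- Since $Z/(\zeta(1-\tau_j))\le1+14/\zeta$ and $\sum_j(k_j+A_j)\le\zeta$, the middle term is at most $2\sum_j\nu_j(k_j+A_j)+56$.
- Since $|d|=\zeta$, we have $\|d-b\|^2\ge\|d\|^2-14\sqrt{k_{\max}}$, where $k_{\max}=\max_jk_j$.

Combining these bounds with (4) gives
$$
\theta^2\,\mathbb E\|\hat P_1-P\|^2\le C_0-\Big[F(a)-2\sum_j\nu_j\big(A_j-\sqrt{k_j}\big)\Big]+14\sqrt{k_{\max}}+105. \tag{16}
$$

*Choice of parameters.* Let $1\le m\le v/2$. The bracket in (16) is convex in $a$. In each construction below, its gradient vanishes at a point $\bar a$ that equals $k_j^{-1/2}$ on $B_j$. The bracket is then at least $F(\bar a)$ for every $P$.

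1. **Balanced partition, if $T(m)\ge\Lambda$.** Split $S$ into $m$ blocks whose sizes differ by at most one, and take $\nu_j=k_j^{-1/2}+(T(m)-\Lambda)/u$. This lies in $[0,2]$ because $T(m)\le\theta$. Then
$$
F(\bar a)=m+(T(m)-\Lambda)^2/u .
$$

2. **Matching, if $\Lambda\ge\sqrt2m$.** Take $m$ disjoint pairs. Let $\beta=(\Lambda-\sqrt2m)/(w-2m)$, which lies in $[0,1/\sqrt2)$ by (1). Take $\nu_j=1/\sqrt2-\beta$, and let $\bar a=\beta$ on the unmatched sensitive symbols. Then $|\bar a|=\Lambda-u\beta$ and
$$
F(\bar a)=m+(\Lambda-\sqrt2m)^2/(w-2m).
$$

Since $T(m)\ge\sqrt2m$, at least one construction applies. The better applicable one has $F(\bar a)=G(m)$.

For $m=0$ we use uRR. For $m>v/2$ we use $\lfloor v/2\rfloor$ blocks and (11). In all cases,
$$
\theta^2M^{[m]}\le C_0-G(\min\{m,v/2\})+17\sqrt v+105 .
$$
For $v\ge16$ and $g\le v/4$, we have $17\sqrt v+105\le36\,v\,g^{-1/3}$. This completes the proof of Theorem 4. ∎

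**Remark 1.** Under the assumptions of Theorem 4 with $v$ even, (13) and (16) give the sharper bound $M^{[v/2]}-M^*\le125/\theta^2$, attained with a perfect matching.

## VII. Conclusion

For $v\ge3$, the intermediate regime of ULDP distribution estimation has an essentially unique optimal mechanism. It uses the two block sizes predicted in [1] and requires $w+\binom v2$ outputs. Its error is in general not expressible by radicals. When $v$ and $e^\epsilon-v/\sqrt2$ are large, partitions and matchings make the best use of fewer outputs, up to $o(ve^{-2\epsilon})$.

Two questions remain open. Theorem 4 does not resolve the trade-off in the window $e^\epsilon=v/\sqrt2+O(1)$ at the lower end of the regime. It also does not give the rate at which the small remaining excess error vanishes as $m$ grows from $v/2$ to $\binom v2$.

## Appendix A. Proofs of Lemma 7 and (11)

*Proof of Lemma 7.* The function $\psi$ is concave in each argument because the norm is convex. Raising $a_x$ by $t$ raises the inner product by $t\xi_x$ and the norm by at most $t\xi_x$. So $\psi$ is nondecreasing in $a$.

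Part 1 holds because the Euclidean norm of a nonnegative vector is at most the sum of its entries. For part 2, the triangle inequality gives
$$
\psi(\xi/\|\xi\|,\xi)\ge1-\|\xi\circ\xi\|/\|\xi\|\ge0 .
$$

For the remaining parts, write $r=r(\xi)$ and $\xi_{\max}=\max_x\xi_x$. We have $\|\xi\|^2\le\xi_{\max}(\xi_{\max}+r)\le(\xi_{\max}+r/2)^2$. Therefore
$$
\psi(t\mathbf 1,\xi)=1-\|\xi\|+t\,(|\xi|-\|\xi\|),\qquad |\xi|-\|\xi\|\ge r/2 .
$$
It thus suffices to prove part 3 for $\delta=0$. By concavity in $\xi$, we may take $\xi$ to be the indicator of a set of size $k$. The claim then follows from
$$
(1+k/\sqrt2)^2-k(1+1/\sqrt2)^2=(k-1)(k-2)/2\ge0 .
$$
For part 4, $\|\xi\|\le\sqrt{1+r^2}\le1+r^2/2$ gives $\psi(\eta\mathbf 1,\xi)\ge r(\eta-r)/2\ge0$. ∎

*Proof of (11).* The function $T$ is concave, being a perspective of $\varphi$, and $0\le T(\mu)\le\sqrt{v\mu}\le\theta$. Hence
$$
T(\mu')-T(\mu)\le T(\mu'-\mu)\le\sqrt{v(\mu'-\mu)} .
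$$
The map $A\mapsto(A-\Lambda)_+^2/u$ has slope in $[0,2]$ for $A\le\theta$. So the first entry of the maximum in (5) increases by at most $2\sqrt{v(\mu'-\mu)}$.

The second entry has derivative $2\beta^2-2\sqrt2\beta\le0$, where $\beta=(\Lambda-\sqrt2\mu)_+/(w-2\mu)<1/\sqrt2$. Finally, $\mu'-\mu\le\sqrt{v(\mu'-\mu)}$. ∎

## Appendix B. Proof of Lemma 9

Since $0<p<\theta/v$ and $\rho>-v/\theta$, we have $1+p\rho>0$. Define
$$
\tilde\ell_2=\frac{\lambda c}{u(1+p\rho)},\qquad H=\frac{\lambda^2}u\Big[\frac{u-1}{(1+p\rho)^2}+\frac{vw}{(v+\theta\rho)^2}\Big].
$$
The definition of $\lambda$ and the second identity in (7) give
$$
c^2(1-H)=D-u(u-1)\tilde\ell_2^{\,2}.
$$

For $u\ge2$, the identity $c(v-\rho)+z(v+\theta\rho)=vE(1+p\rho)$ yields
$$
\Phi'(z)=\frac{v-1}{v\ell_1}+\frac{wz}{uv\ell_3}-\frac E{u\ell_2}=\frac Eu\Big(\frac1{\tilde\ell_2}-\frac1{\ell_2}\Big).
$$
So $\tilde\ell_2\le\ell_2$ on $(E_L,z^*]$, with equality at $z^*$. This proves the second assertion of the lemma. It also shows that
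$$
H\le1\ \text{ on }(E_L,z^*],\qquad H(z^*)=1. \tag{17}
$$
For $u=1$, (17) holds because $D\ge0$, with equality at $z^*$.

*Upper bound on $\rho$.* Suppose that $\rho(z^*)\ge2$. Using $v+\theta\rho\ge v(1+p\rho)$, we get
$$
H(z^*)\le\frac{\ell_1^2(v-2)^2}{(v-1)^2(1+2p)^2}\cdot\frac{v+1}v .
$$
Equations (3) and (8) with $k=2$ give $(1+2p)^2\ge2\ell_1^2(v-2)/v$. Hence
$$
H(z^*)\le\frac{(v-2)(v+1)}{2(v-1)^2}<1,
$$
contradicting (17).

*Lower bound on $\rho$.* As $z\downarrow E_L$, we have $\ell_3\to0$ and so $\rho\to v$. If $\rho(z^*)\le1$, then by continuity $\rho=1$ at some $z\in(E_L,z^*]$. At that point $\lambda=\ell_1$. Put
$$
\chi=\frac{p^2-1/2}{\ell_1^2}=\frac{(1+p)^2}{\ell_1^2}-1,\qquad \pi=\frac{v(1+p)}\zeta=1-\frac c\zeta .
$$
The inequality $H\le1$ and the first identity in (7) become
$$
w\pi^2\le v+uv\chi,\qquad w(1-\pi)^2=u+uv\chi .
$$
Subtracting gives $\pi\le v/w$. The second relation then gives $\chi\ge-1/w$. In terms of $p$, these two inequalities read
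$$
wp+1\le E-u,\qquad (wp+1)^2\ge\frac{(w-1)(w-2)}2 .
$$
They imply $E\ge E_H$, a contradiction. ∎

## Appendix C. Proof of Theorem 6

Here $E_L=1$, $E_H=2+\sqrt6$ and $\theta=1$. By Theorem 2, $M^*=\Phi(z^*)^2$ with $z^*\in(1,5/4)$. We have $\Phi=\phi_1+\phi_2+\phi_3$, where
$$
\phi_1^2=\tfrac23(4z+5),\qquad \phi_2^2=\tfrac12(5-4z),\qquad \phi_3^2=\tfrac56(z^2-1).
$$
The equation $\Phi'(z^*)=0$ is
$$
\frac1{\phi_2}=\frac4{3\phi_1}+\frac{5z}{6\phi_3}. \tag{18}
$$
Squaring twice and clearing denominators shows that $z^*$ is a root of
$$
\begin{aligned}
f(z)&=(80z^4+112z^3-145z^2-112z+20)^2-320z^2(4z+5)(5-4z)^2(z^2-1)\\
&=6400z^8-2560z^7+14944z^6+2080z^5-66463z^4+4960z^3+46744z^2-4480z+400 .
\end{aligned}
$$

*The Galois group is doubly transitive.* Modulo $17$,
$$
f\equiv8(z-2)f_7,\qquad f_7=z^7+5z^6+8z^5+4z^4+11z^3+13z^2+4z+9 .
$$
Polynomial division in $\mathbb F_{17}[z]$ gives
$$
z^{17}\equiv7z^6+4z^5-5z^4-8z^3-4z^2+5z-7\pmod{f_7}.
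$$
Iterating this substitution gives $z^{17^7}\equiv z\pmod{f_7}$. So $f_7$ is squarefree, and its irreducible factors have degree $1$ or $7$. Since $z^{17}\not\equiv z$, it is irreducible.

A nontrivial factorization of $f$ over $\mathbb Q$ would therefore have a linear factor. But
$$
f\equiv2z^8+2z^7+6z^6+z^5+2z^4+4z^3+5z^2+1\pmod 7
$$
has no root in $\mathbb F_7$. Hence $f$ is irreducible. By Dedekind's theorem [14], its Galois group $\mathcal G$ contains a $7$-cycle, so $\mathcal G$ is doubly transitive on the eight roots.

*The group is not solvable.* The sum of the squares of the roots is $(2560/6400)^2-2\cdot14944/6400<0$, so some root is not real. Complex conjugation is thus an element of order two that fixes $z^*$. The stabilizer of $z^*$ therefore has order divisible by $14$.

In a solvable primitive group of degree $8$, a point stabilizer embeds in $\mathrm{GL}_3(\mathbb F_2)$ [14, Chapter 14]. This is the simple group of order $168$, and each of its proper subgroups has order dividing $21$ or $24$. It has no solvable subgroup of order divisible by $14$. Hence $\mathcal G$ is not solvable.

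*The number $M^*$ generates $\mathbb Q(z^*)$.* Isolating each term of (18) in turn and squaring shows that all products $\phi_i(z^*)\phi_j(z^*)$ lie in $\mathbb Q(z^*)$. So $M^*\in\mathbb Q(z^*)$. Since $\mathcal G$ is primitive, $\mathbb Q(M^*)$ is either $\mathbb Q$ or $\mathbb Q(z^*)$.

The values $f(1)$ and $f(5/4)$ are nonzero squares, and $z^*$ is a simple root between $1$ and $5/4$. So $f$ has another root $z'\in(1,5/4)$. An automorphism of $\overline{\mathbb Q}$ that sends $z^*$ to $z'$ sends $M^*$ to
$$
\big(\pm\phi_1(z')\pm\phi_2(z')\pm\phi_3(z')\big)^2\le\Phi(z')^2<M^* .
$$
Thus $M^*$ is irrational, and $\mathbb Q(M^*)=\mathbb Q(z^*)$. The minimal polynomial of $M^*$ has degree $8$ and Galois group $\mathcal G$, so $M^*$ is not expressible by radicals. ∎

## References

[1] S.-M. Yoon, H.-Y. Park, S.-H. Nam, and S.-H. Lee, "Fundamental limit of discrete distribution estimation under utility-optimized local differential privacy," arXiv:2509.24173, 2025.

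[2] T. Murakami and Y. Kawamoto, "Utility-optimized local differential privacy mechanisms for distribution estimation," in *Proc. USENIX Security*, 2019.

[3] M. Ye and A. Barg, "Asymptotically optimal private estimation under mean square loss," arXiv:1708.00059, 2017.

[4] H.-Y. Park, S.-H. Nam, and S.-H. Lee, "Exactly optimal and communication-efficient private estimation via block designs," *IEEE J. Sel. Areas Inf. Theory*, vol. 5, pp. 123–134, 2024.

[5] J. Chai and T. K. Nayak, "Minimax randomized response methods for protecting respondent's privacy," *Commun. Statist. Theory Methods*, vol. 52, pp. 3429–3451, 2023.

[6] A. Gentle, "Necessity of block designs for optimal locally private distribution estimation," in *Proc. IEEE ITW*, 2025; arXiv:2508.05110.

[7] S.-H. Nam, H.-Y. Park, and S.-H. Lee, "Achieving the exactly optimal privacy-utility trade-off with low communication cost via shared randomness," arXiv:2307.03962, 2023.

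[8] S.-H. Nam, V. Y. F. Tan, and S.-H. Lee, "Optimal private discrete distribution estimation with one-bit communication," arXiv:2310.11005, 2023.

[9] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, 2016.

[10] S.-H. Nam, H.-Y. Park, and S.-H. Lee, "Optimal privacy-utility trade-offs in LDP: Functional and geometric perspectives," arXiv:2605.02319, 2026.

[11] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press.

[12] F. Pukelsheim, *Optimal Design of Experiments*. SIAM, 2006.

[13] C. Bajaj, "The algebraic degree of geometric optimization problems," *Discrete Comput. Geom.*, vol. 3, pp. 177–191, 1988.

[14] D. A. Cox, *Galois Theory*, 2nd ed. Wiley, 2012.
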